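# Structure Recovery in "Sparse Plus Low-rank" Graphical Models: The Sharp Kullback–Leibler Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent-variable Gaussian graphical model can be estimated by minimizing a trace plus $\ell_1$ penalty over a Kullback–Leibler confidence ball. We determine when this returns the true graph and the true number of latent variables. Consider $m$ manifest variables, $N$ samples, $s$ edges of bounded degree and a fixed number of latent variables. At any fixed confidence level, recovery fails once $s\gg m/\log m$, however large $N$ is. For weakly coupled models we find the limiting probability of recovery. Beyond the threshold, a correct graph forces order $(s\log m)^{3/5}m^{-1/5}$ spurious latent variables, with an explicit constant. Recovery is restored when the tolerance is enlarged by asymptotically $4s\log m/N$, and no convex penalty can guarantee it with less.

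## I. Introduction

Marginalizing a few variables of a sparse Gaussian graphical model leaves a concentration matrix $S-L$. The support of $S$ is the graph of the manifest variables, and the rank of $L\succeq0$ counts the latent ones [2]. Sampling noise destroys both features. Ciccone, Ferrante and Zorzi [1] therefore search for the simplest decomposition in a Kullback–Leibler ball around the sample covariance. Its radius $\delta_\alpha$ is set so that it covers the truth with probability $\alpha$, and depends only on $m,N,\alpha$. The same principle is used for factor models [3] and dynamic graphical models [4].

If rank and edge count were minimized exactly, the output would be no more complex than the truth with probability at least $\alpha$. What is actually minimized is a convex surrogate. The analysis in [1] concerns the dual problem, and leaves open whether the structure is recovered.

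A simple example shows what can happen. Let $S$ be tridiagonal, with unit diagonal and a small constant $\kappa/2$ beside it, and let $L=\mathbf 1\mathbf 1^\top/(2m)$. This is a path with one latent variable. Take any $N\ge m^5$, and let the weight between the two penalties be chosen after seeing the data. We show that, with probability tending to one, every output with the correct graph has at least
$$(1.41-O(\kappa))\,m^{2/5}(\log m)^{3/5}$$
latent variables. The reason is that convex shrinkage of the edges uses more tolerance than the confidence ball provides, and the program pays the difference by fitting the top of the noise spectrum.

Known recovery theorems [2], [5] treat penalized programs with a suitably chosen multiplier. They do not say which multiplier a tolerance selects. Choosing it through the noise level is Morozov's discrepancy principle [6]. The closest negative results concern sparse regression: tuning for prediction gives inconsistent selection [7], and convex penalties that suppress noise bias large signals [8]. To our knowledge, the threshold, the limit law, the exponent $2/5$ and the optimality among convex penalties are new.

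Section II sets up the problem. Section III proves failure for general models. Section IV treats arbitrary convex penalties, and Section V proves the sharp result.

*Notation:* $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the operator, Frobenius, nuclear and entrywise maximum norms. A number or symmetric matrix splits as $M=M_+-M_-$. "W.h.p." means with probability tending to one as $m\to\infty$, uniformly over the admitted models and sample sizes. Constants $c,C$ and those in $O(\cdot)$ depend only on the parameters declared fixed. A GOE matrix is symmetric with independent centred Gaussian entries, of variance $1$ off the diagonal and $2$ on it.

## II. Problem Formulation

### A. The robust program

Let $\hat\Sigma$ be the sample covariance of $N$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^m$. Here $K:=\Sigma^{-1}=S-L$, and $L\succeq0$ has rank $r$. The graph $\mathcal G$ of $S$ has $s\ge1$ edges and maximum degree at most $d$. The spectrum of $\Sigma$ lies in $[1/\beta,\beta]$. Both $d$ and $\beta$ are fixed.

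Let $\Omega$ consist of the diagonal and the edges, and let $P_\Omega$ keep those entries of a matrix. Let $A$ be the sign pattern of the off-diagonal part of $S$. Twice the Kullback–Leibler divergence of a candidate $K'\succ0$ is
$$D(K')=-\log|K'|-\log|\hat\Sigma|+\operatorname{tr}(K'\hat\Sigma)-m .$$
With $h_1(S')=\sum_{i<j}|S'_{ij}|$ and $\gamma,\delta>0$, the program of [1] is
$$\min\ \operatorname{tr}L'+\gamma h_1(S')\quad\text{subject to}\quad L'\succeq0,\ \ K'=S'-L'\succ0,\ \ D(K')\le\delta. \tag{1}$$
We rescale the noise, and the error and residual of a candidate, as
$$E=\sqrt N(\hat\Sigma-\Sigma),\qquad Z=\Sigma^{-1/2}E\Sigma^{-1/2},$$
$$H=\sqrt N\,\Sigma^{1/2}(K'-K)\Sigma^{1/2},\qquad W=\sqrt N(\hat\Sigma-K'^{-1}).$$
Direct computation gives
$$N\big(D(K')-D(K)\big)=\langle Z,H\rangle+\sqrt N\operatorname{tr}H-N\log|I+H/\sqrt N|, \tag{2}$$
$$W-E=\Sigma^{1/2}H(I+H/\sqrt N)^{-1}\Sigma^{1/2}. \tag{3}$$

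### B. Optimality conditions

Slater's condition holds for (1). At a solution with at least one edge, the multiplier of the divergence constraint is positive. Hence $D(K')=\delta$, and the solution minimizes
$$\sqrt N\,D(S'-L')+\lambda\operatorname{tr}L'+2\tau h_1(S'),\qquad L'\succeq0, \tag{4}$$
for some $\lambda>0$ and $\tau=\gamma\lambda/2$. The minimizers of (4) are characterized by
$$W_{ii}=0,\qquad W_{ij}\in-\tau\,\partial|S'_{ij}|\ \ (i\ne j),\qquad W\preceq\lambda I,\qquad(\lambda I-W)L'=0. \tag{5}$$
By strict convexity they all share the same $K'$ and $W$. Conversely, if this $K'$ has $D(K')=\delta$, then they are exactly the solutions of (1).

## III. The Choice of $\delta$

The law of $D(K)$ depends only on $m$ and $N$, and $\delta_\alpha$ is its $\alpha$-quantile. Our results are expressed through the *slack*
$$\Delta:=N\big(\delta-D(K)\big).$$
We use the following theorem [9], [10]: if $N/m^3\to\infty$, the total variation distance between $Z$ and a GOE matrix tends to zero.

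**Proposition 3.1.** Let $\delta=\delta_\alpha$ with $\alpha\in(0,1)$ fixed. If $N\ge2m$, then $\Delta/m$ is bounded in probability. If $N\ge m^5$, it converges in law to $\mathcal N(z_\alpha,1)$, where $z_\alpha$ is the standard normal $\alpha$-quantile.

*Proof.* Let $\psi(x)=x-N-N\log(x/N)$. By Bartlett's decomposition, $ND(K)$ is distributed as the sum of independent terms $\chi^2_{m(m-1)/2}+\sum_{k=N-m+1}^N\psi(\chi^2_k)$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}\psi(\chi_k^2)\le4\,\mathbb E\frac{(\chi^2_k-N)^2}{\chi^2_k}=8+\frac{4(N-k+2)^2}{k-2}=O(m).$$
So $ND(K)$ has variance $O(m^2)$, which proves the first claim.

For $N\ge m^5$ we may take $Z$ to be GOE. Then w.h.p. $ND(K)=\frac12\|Z\|_F^2+O(1)$, and $\frac12\|Z\|_F^2\sim\chi^2_{m(m+1)/2}$. ∎

The next lemma shows that a feasible point with the right graph and small rank is very accurate. Its random rectangles are in the spirit of [11].

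**Lemma 3.1.** Let $N\ge m$. W.h.p. the following holds for all $\delta$ and all feasible $(S',L')$ with $S'$ supported on $\Omega$. With $p=(\operatorname{rank}L'+r+1)m$,
$$\Delta\ge\frac{\|H\|_F^2}{2(1+\|H\|_F/\sqrt N)}-C\sqrt p\,\|H\|_F. \tag{6}$$
If $p+\Delta_+\le cN$, then
$$\|H\|_F^2+\|W-E\|_F^2+\|P_\Omega W\|_F^2\le C(p+\Delta_+).$$

*Proof.* Bernstein's inequality and a net argument in dimension $O(m)$ give $\|E\|+\|P_\Omega E\|_F\le C\sqrt m$ w.h.p.

Put $V=K'-K$. Let $I$ be a uniformly random set of vertices, and let $J$ be the set of $j$ such that $(i,j)\notin\Omega$ for all $i\in I$. The rectangle $I\times J$ avoids $\Omega$, so $V_{I\times J}$ has rank at most $\operatorname{rank}L'+r$. It contains each $(i,j)\notin\Omega$ with probability $2^{-\deg(j)-2}$.

Thus $V-P_\Omega V$ is the mean of these blocks, with column $j$ multiplied by $2^{\deg(j)+2}$. It follows that
$$\|V-P_\Omega V\|_*\le2^{d+2}\sqrt{\operatorname{rank}L'+r}\,\|V\|_F ,$$
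and so $|\langle Z,H\rangle|\le C\sqrt p\,\|H\|_F$. Now (6) follows from (2) and the inequality $h-\log(1+h)\ge h^2/(2+2|h|)$.

For small $c$, (6) forces $\|H\|_F\le\sqrt N/2$, and then $\|H\|_F^2\le C(p+\Delta_+)$. Equation (3) gives the other two bounds. ∎

**Lemma 3.2.** Let $N\ge m\log m$, $g\in(0,2)$ and $0<a<2-g^2/2$. Let $I_1,I_2$ be disjoint deterministic sets of at least $cm$ vertices each. W.h.p. at least $m^a$ pairs in $(I_1\times I_2)\setminus\Omega$ satisfy $|E_{ij}|\ge g\,\lambda_{\min}(\Sigma)\sqrt{\log m}$.

*Proof.* Given the samples of $x_{I_1}$, the block $E_{I_1\times I_2}$ is Gaussian with covariance $\hat\Sigma_{I_1I_1}\otimes\operatorname{Cov}(x_{I_2}\mid x_{I_1})$. W.h.p. this is at least $(1-o(1))\lambda_{\min}(\Sigma)^2I$. The block is therefore an i.i.d. centred Gaussian array with that variance, plus an independent array.

Condition on the second array. A shift can only increase the probability that a centred Gaussian is large in modulus. So the entries pass the threshold independently, each with probability at least $m^{-g^2/2-o(1)}$, and a binomial tail bound concludes. ∎

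**Theorem 3.1.** Let $N\ge m\log m$. W.h.p., simultaneously for all $\gamma$ and $\delta$, every solution of (1) with graph $\mathcal G$ satisfies
$$(\operatorname{rank}L'+r+1)\,m+\Delta_+\ \ge\ c\,s\log m .$$
In particular, if $\delta=\delta_\alpha$ and $s\log m/((r+1)m)\to\infty$, then w.h.p. no $\gamma$ recovers both $\mathcal G$ and $r$.

*Proof.* Suppose $p+\Delta_+<cs\log m$ with $c$ small. Then Lemma 3.1 applies, and $\|W-E\|_F^2=O(m\log m)$.

By Lemma 3.2, at least $m^{1.4}$ entries of $E$ have modulus at least $\beta^{-1}\sqrt{\log m}$. Since $\|W\|_\infty\le\tau$, this forces $\tau\ge(2\beta)^{-1}\sqrt{\log m}$. On the other hand, (5) gives $2s\tau^2=\|P_\Omega W\|_F^2\le C(p+\Delta_+)$. This is a contradiction for small $c$. The last claim follows from Proposition 3.1. ∎

## IV. Arbitrary Convex Penalties

We now show that changing the penalty does not help. Let $f$ be any lower semicontinuous convex function on the positive definite cone. It may take the value $+\infty$ and depend on $m$ and $N$. Consider
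$$\min f(K')\quad\text{subject to}\quad D(K')\le\delta. \tag{7}$$
Minimizing over the decompositions of $K'$ puts (1) in this form.

Let $\kappa>0$ be a small constant and $s=\lfloor m/4\rfloor$. Let $\mathcal C$ be the class of models
$$K=I+\kappa A-\frac{\mathbf 1\mathbf 1^\top}{2m},$$
where $A$ is the signed adjacency matrix of a matching with $s$ edges. We say that (7) *succeeds* if it has a solution and every solution equals $S'-L'$, with $S'$ supported on $\Omega$ and $L'\succeq0$ of rank at most one. From here on, constants do not depend on $\kappa$.

**Theorem 4.1.** There are absolute constants $\kappa_0,C$ such that, if $\kappa\le\kappa_0$, $N\ge m^5$ and
$$\delta\le\delta_{1/2}+(4-C\kappa)\frac{s\log m}{N},$$
then $\sup_f\min_{K\in\mathcal C}\mathbb P_K(\text{(7) succeeds})\to0$.

*Proof.* Let $\rho=\sqrt{m/N}\log m$, and let $v(K)$ be the minimum of $f$ on the Frobenius ball of radius $\rho$ around $K$. Take as the true model a maximizer $K$ of $v$ over $\mathcal C$.

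Work on the events of the lemmas above, with $\Delta=O(m\log m)$ by Proposition 3.1. Suppose that (7) succeeds, and let $K'$ be a solution. Lemma 3.1 gives $\|K'-K\|_F\le\rho$ and $\|W-E\|_F^2=O(m\log m)$. Hence $\|W\|_F=O(m)$ and
$$f(K')\ge\max_{\mathcal C}v. \tag{8}$$

*Step 1: a large residual between isolated vertices.* Fix disjoint sets $I_1,I_2$ of $\lfloor m/4\rfloor$ isolated vertices. On $I_1\times I_2$, the matrix $\Sigma$ is constant with entries of order $1/m$, and $K'^{-1}$ has rank at most one. The Schur complement of the latter block in the direction $\mathbf 1$ vanishes. So the difference of the two blocks, projected orthogonally to $\mathbf 1$ on both sides, is of second order. This gives
$$(W-E)_{I_1\times I_2}=u\mathbf 1^\top+\mathbf 1w^\top+o(1),\qquad\|u\|^2+\|w\|^2=O(\log m).$$

At most $k=O(\kappa^{-2})$ entries of $u$ and $w$ exceed $\kappa\sqrt{\log m}$ in modulus. Apply Lemma 3.2, with $g=2-\kappa$, to $k+1$ fixed sub-blocks with disjoint rows and disjoint columns. One of them avoids those entries. We obtain $(i,j)\in I_1\times I_2$ with $|W_{ij}|\ge(2-O(\kappa))\sqrt{\log m}$.

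*Step 2: every edge has an equally large residual.* Let $e$ be an edge, and suppose $A_eW_e+|W_{ij}|>1$. Delete $e$ and insert $\{i,j\}$ with sign opposite to $W_{ij}$. This gives $K_1\in\mathcal C$ with $\langle W,K_1-K\rangle<-2\kappa$.

By (8) there is a $K_2$ within $\rho$ of $K_1$ with $f(K_2)\le f(K')$. Moreover,
$$\langle W,K_2-K'\rangle\le-2\kappa+O(m\rho)<0 .$$
Since $W=\sqrt N\,\nabla D(K')$, the matrix $(1-t)K'+tK_2$ solves (7) for all small $t>0$.

By success, its $2\times2$ minors inside $I_1\times I_2$ vanish for those $t$, and hence for all $t$. But at $t=1$ a minor containing $(i,j)$ equals $\pm\kappa/(2m)+O(\rho)\ne0$. This contradiction shows that $A_eW_e\le-(2-O(\kappa))\sqrt{\log m}$ for every edge.

*Step 3: the cost.* Summing over the edges and using $\langle A,E\rangle=O(m)$, we get
$$|\langle A,W-E\rangle|\ge(4-O(\kappa))s\sqrt{\log m}.$$
Also $\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2=(2+O(\kappa))s$. By (3) and Cauchy–Schwarz, $\|H\|_F^2\ge(8-O(\kappa))s\log m$. Then (6) gives $\Delta\ge(4-O(\kappa))s\log m$. For large $C$, this has probability tending to zero by Proposition 3.1. ∎

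## V. Threshold and Spurious Latent Variables

Fix $r\ge0$, $\theta_1,\dots,\theta_r\in(0,1)$ and $\mu,b_0>0$. Let $\kappa\in(0,\kappa_0]$ be a constant, with $\kappa_0$ small in terms of the fixed parameters. Throughout this section we assume the following.

- $S$ has unit diagonal and off-diagonal absolute row sums at most $\kappa$. Its nonzero entries have modulus at least $1/m$, and $s\ge m/\log^2m$.
- $L=U\operatorname{diag}(\theta_k)U^\top$, where $U^\top U=I$ and each row of $U$ has squared norm at most $\mu/m$.
- $N\ge m^5$, so that we may take $Z$ to be GOE.

Define $q=\sum_k(1-\theta_k)^2$, $\ell=m+s\log m$, and
$$\Delta_*=4s\log m+(2q-r-1)m,\qquad\Psi(R)=\frac45\Big(\frac{3\pi}2\Big)^{2/3}m^{1/3}R^{5/3}.$$
We will show that $\Delta_*$ is the slack required by the true structure, and that $R$ spurious latent variables supply $\Psi(R)$ of it.

By the Neumann series and Woodbury's formula, $\Sigma-I$ is the sum of a matrix with absolute row sums $O(\kappa)$ and a matrix with entries $O(1/m)$. So, for $X$ supported on $\Omega$ and large $m$,
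$$\|\Sigma X\Sigma-X\|_\infty=O(\kappa)\|X\|_\infty,\qquad\|P_\Omega(\Sigma X\Sigma)-X\|_F=O(\kappa)\|X\|_F. \tag{9}$$
Gaussian tail bounds and Lemma 3.2 give, w.h.p., $\|E\|_\infty=O(\sqrt{\log m})$ and
$$\max_{(i,j)\notin\Omega}|E_{ij}|=(2+O(\kappa))\sqrt{\log m},\qquad\|P_\Omega E\|_F^2=2m+O(\kappa\ell). \tag{10}$$

Let $P$ project orthogonally onto the range of $\Sigma^{1/2}U$. Put $Q=I-P$ and $\mathcal T(B)=B-QBQ$, which has rank at most $2r$. Since $\|P-UU^\top\|=O(\kappa)$, the compression $K_Q$ of $K$ to the range of $Q$ is within $O(\kappa)$ of the identity. Moreover, w.h.p.,
$$\|\mathcal T(K)\|_F^2=(1+O(\kappa))q,\qquad\|\mathcal T(Z)\|_F^2=2rm+o(m). \tag{11}$$
We write $a_i$ for the $i$-th column of $\Sigma^{1/2}$.

### A. The edge of the noise spectrum

In an eigenbasis of $K_Q$, the matrix $K_Q^{-1/2}QZQK_Q^{-1/2}$ has independent Gaussian entries. Their variances are $\sigma_i\sigma_j$, doubled on the diagonal, with $\sigma_i=1+O(\kappa)$. Write it as $T$ plus an independent Gaussian diagonal matrix, where all variances of $T$ are $\sigma_i\sigma_j$. The diagonal term has norm at most $\log m$ w.h.p.

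We use the following results of Ajanki, Erdős and Krüger [12, Section 1]. Consider an $n\times n$ symmetric matrix with independent centred Gaussian entries whose variances $s_{ij}$ are all of order $1/n$. Suppose the solution of
$$-1/g_i=z+\sum_js_{ij}g_j,\qquad\operatorname{Im}g_i>0,$$
is uniformly bounded on $\operatorname{Im}z>0$. Let $\varrho$ be the density with Stieltjes transform $n^{-1}\sum_ig_i$. For every $\eta>0$, outside an event of probability smaller than any power of $1/n$:

- the number of eigenvalues in every half-line is $n\int\varrho+O(n^{1/5+\eta})$, the integral being over that half-line;
- no eigenvalue exceeds the support of $\varrho$ by more than $n^{-2/3+\eta}$;
- every unit eigenvector has inner product at most $n^{-1/2+\eta}$ in modulus with a given unit vector.

**Lemma 5.1.** There is a deterministic $\lambda_0=(2+O(\kappa))\sqrt m$ with the following properties w.h.p. The number $\nu(t)$ of eigenvalues of $T$ above $\lambda_0-t$ satisfies $\nu(-1)=0$ and
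$$\nu(t)=(1+O(\kappa))\frac2{3\pi}m^{1/4}t^{3/2},\qquad m^{0.05}\le t\le m^{0.49}. \tag{12}$$
Moreover, for all $i$, the vector $y_i=K_Q^{-1/2}Qa_i$ satisfies
$$y_i^\top(\lambda_0+m^{0.05}-T)^{-1}y_i\le m^{-0.48}. \tag{13}$$

*Proof.* Take $n=m-r$ and the matrix $T/\sqrt n$. The equation reads $-1/g_i=z+\sigma_i\bar g$, where $\bar g=n^{-1}\sum_j\sigma_jg_j$.

Imaginary parts give $n^{-1}\sum_j\sigma_j^2|g_j|^2\le1$. Hence $|\bar g|\le1$ and some $|1/g_j|$ is at least $\sigma_j$. All the $1/g_i$ are within $O(\kappa)$ of each other, so $|g_i|\le2$ and the cited results apply.

With $\omega=-\bar g/z$, the equation becomes
$$z^2=\phi(\omega):=\frac1n\sum_j\Big(\frac{\sigma_j}\omega+\frac{\sigma_j^2}{1-\sigma_j\omega}\Big),\qquad g_i=-\frac1{z(1-\sigma_i\omega)}.$$
As $z$ decreases from $+\infty$, $\omega$ increases from $0$ to the minimum point of the strictly convex function $\phi$. There it has a square-root branch, which marks the right end $z_0$ of the support.

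For $\sigma_j\equiv1$ this point is $\omega=1/2$ and $\varrho$ is the semicircle density. Near that point, $\phi$ and $(1-\sigma_i\omega)^{-1}$ are analytic $O(\kappa)$ perturbations of that case. Thus $z_0=2+O(\kappa)$ and
$$\varrho(z_0-x)=(1+O(\kappa+x))\sqrt x/\pi\quad\text{for small }x>0.$$
Setting $\lambda_0=z_0\sqrt n$ gives $\nu(-1)=0$ and (12).

Summing (12) over dyadic $t$ bounds the trace of the resolvent in (13) by $O(m^{0.51})$. The eigenvector bound then gives (13). ∎

### B. The restricted problem

As in the primal–dual witness method [13], we first minimize (4) over $S'$ supported on $\Omega$. We call this the *restricted problem*. Write $S'=S+X/\sqrt N$, and consider the parameters
$$\lambda_0-m^{0.335}\le\lambda\le m^{0.71},\qquad0<\tau\le m^{0.21} \tag{14}$$
and the box $\|X\|_\infty\le m^{0.22}$. In this box $S'$ has the signs of $S$. Put
$$t=\lambda_0-\lambda,\qquad\bar X=\Sigma^{1/2}X\Sigma^{1/2},\qquad B=Z-\lambda K+\bar X,\qquad M=(QBQ)_+ .$$
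Let $b=C(\|X\|_\infty+\log m)$ with $C$ large. Since $\|X\|\le(d+1)\|X\|_\infty$, on the range of $Q$ we have
$$QBQ=K_Q^{1/2}(T-\lambda I+V)K_Q^{1/2},\qquad\|V\|\le b-1. \tag{15}$$
The symbol $\doteq$ denotes equality up to $O(m^{-1/2})$ in Frobenius norm. The next two lemmas hold w.h.p., simultaneously for all parameters in (14).

**Lemma 5.2.** Let $X$ be in the box, and let $L'$ minimize (4) for this $S'$. Then
$$H\doteq\bar X-\mathcal T(B)-M,\qquad\Sigma^{-1/2}W\Sigma^{-1/2}\doteq Z+H. \tag{16}$$
The number $R=\operatorname{rank}L'-r$ counts the positive eigenvalues of a matrix $\doteq QBQ$ on the range of $Q$, and
$$\nu(t-b)\le R\le\nu(t+b). \tag{17}$$
Finally,
$$\|W-E-X\|_\infty\le O(\kappa)\|X\|_\infty+Cm^{-0.48}(t_++m^{0.22})^2. \tag{18}$$

*Proof.* As in maximum likelihood factor analysis, $L'$ can be eliminated exactly. Let
$$J=\big(I+(Z-\lambda K)/\sqrt N\big)^{1/2},\qquad F=\Sigma^{1/2}J,$$
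so that $FF^\top=\hat\Sigma-\lambda I/\sqrt N$. We must minimize $-\log|K'|+\operatorname{tr}(F^\top K'F)$ over $K'\preceq S'$. The solution is
$$F^\top L'F=(F^\top S'F-I)_+ .$$

The matrix $\bar L=\Sigma^{1/2}L\Sigma^{1/2}$ has the range of $P$, and its nonzero eigenvalues are of order one. For small symmetric $Y$, an orthogonal matrix $I+O(\|Y\|)$ splits $\bar L+Y$ into a positive definite $r\times r$ block and a block $QYQ+O(\|Y\|^2)$. The negative part is Lipschitz in Frobenius norm, so
$$(\bar L+Y)_+=\bar L+\mathcal T(Y)+(QYQ)_+$$
with Frobenius error $O(\sqrt m\,\|Y\|^2)$.

Apply this to $\bar L+Y=F^\top S'F-I$, for which
$$\sqrt N\,Y\doteq B+\tfrac12\big[(Z-\lambda K)\bar L+\bar L(Z-\lambda K)\big].$$
The bracket has zero compression to the range of $Q$, and it cancels on conjugating back by $J^{-1}$. All first-order terms have norm $O(m^{0.71})$, so the rescaled remainders are $O(m^{1.92}/\sqrt N)=O(m^{-1/2})$. With (3), this proves (16) and the description of $R$. Then (17) follows from (15), Sylvester's law of inertia and Weyl's inequality.

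By (9) and (16), it remains to bound $a_i^\top(\mathcal T(B)+M)a_j$. The columns of $U^\top\Sigma$ and $U^\top$ have norm $O(m^{-1/2})$, and hence so do $Pa_i$ and $PKa_i$. Also $\max_j\|PZa_j\|=O(\sqrt{\log m})$ w.h.p. Thus $\|PBa_j\|=O(m^{0.22})$. Expanding $\mathcal T(B)=PB+BP-PBP$ gives $|a_i^\top\mathcal T(B)a_j|=O(m^{-0.28})$.

For $M$, take $h=C(t_++m^{0.22})$. We have $x_+\le h^2/(h-x)$ for $x<h$. By (15), and because inversion reverses the order of positive definite matrices,
$$M\preceq h^2(h-QBQ)^{-1}\preceq h^2K_Q^{-1/2}(\lambda_0+m^{0.05}-T)^{-1}K_Q^{-1/2}$$
on the range of $Q$. Now (13) and $M\succeq0$ give $|a_i^\top Ma_j|\le h^2m^{-0.48}$. ∎

**Lemma 5.3.** Every minimizer of the restricted problem lies in the box. If $t\le Cm^{0.22}$, then $\|X\|_\infty=O(\tau+\sqrt{\log m})$ and
$$\begin{aligned}N\big(D(K')-D(K)\big)={}&(1+O(\kappa))\big(s\tau^2+\tfrac12q\lambda^2\big)-(r+1)m\\&-(1+O(\kappa))\lambda\operatorname{tr}M+O(\kappa\ell).\end{aligned} \tag{19}$$
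If also $\tau\le m^{0.02}$, then
$$\lambda\operatorname{tr}M=(1+O(\kappa))\Psi(R)+o(m). \tag{20}$$

*Proof.* Minimize first over the box. Suppose $|X_{ij}|=m^{0.22}$ at a minimizer. The last term of (18) is $O(m^{0.19})$, so $W_{ij}+\tau A_{ij}$ has the sign of $X_{ij}$. Moving $X_{ij}$ inward then decreases (4), which is impossible.

The minimizers over the box are therefore interior, and hence global. The set of global minimizers is convex and misses the boundary of the box, so it lies inside.

Each minimizer satisfies $P_\Omega W=-\tau A$. If $t\le Cm^{0.22}$, the last term of (18) is $O(m^{-0.04})$, which gives the bound on $\|X\|_\infty$. Using the Frobenius estimate of (9) in the same computation,
$$\|X+\tau A+P_\Omega E\|_F\le O(\kappa)\|X\|_F+O(m^{0.46}).$$
With (10), it follows that
$$\langle E+W,X\rangle=\langle P_\Omega E-\tau A,X\rangle=2s\tau^2-2m+O(\kappa)(s\tau^2+\ell).$$

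By (2), twice the left side of (19) is $\langle2Z+H,H\rangle+o(m)$. By (16), $Z+H\doteq\lambda K-(QBQ)_-$, and $(QBQ)_-$ is orthogonal to both $\mathcal T(B)$ and $M$. Hence
$$\langle2Z+H,H\rangle=\langle E+W,X\rangle-\langle Z+\lambda K,\mathcal T(B)\rangle-\langle Z+\lambda K,M\rangle+o(m).$$
The second inner product on the right is $\|\mathcal T(Z)\|_F^2-\lambda^2\|\mathcal T(K)\|_F^2+O(r\lambda m^{0.22})$. The third is
$$\langle2\lambda K+B-\bar X,M\rangle=(2+O(\kappa))\lambda\operatorname{tr}M,$$
because $\|M\|+\|\bar X\|=O(m^{0.22})$. Together with (11), this proves (19).

For (20), note that $M=0$ unless $\lambda=(2+O(\kappa))\sqrt m$. By Ostrowski's theorem, the congruence in (15) multiplies each eigenvalue by $1+O(\kappa)$. Up to that factor, $\operatorname{tr}M$ lies between $\int_{-\infty}^{t-b}\nu$ and $\int_{-\infty}^{t+b}\nu$, where now $b=O(m^{0.02})$.

If $t\ge m^{0.06}$, then (12) and (17) show that both $\lambda\operatorname{tr}M$ and $\Psi(R)$ equal
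$$(1+O(\kappa))\frac8{15\pi}m^{3/4}t^{5/2}. \tag{21}$$
If $t<m^{0.06}$, both are $O(m^{0.9})$. ∎

### C. The main result

**Theorem 5.1.** There are constants $C_0,C$ such that the following holds w.h.p., simultaneously for all $\delta$ with $|\Delta|\le b_0\ell$. For a solution of (1), put $R=\operatorname{rank}L'-r$.

(a) For every $\gamma>0$, every solution with graph $\mathcal G$ has $R\ge0$ and
$$\Psi(R)\ge\Delta_*-\Delta-C\kappa\ell .$$

(b) For $\gamma=(2+C_0\kappa)\sqrt{\log m/m}$, solutions exist and all have graph $\mathcal G$. Each has either $R=0$ or
$$\Psi(R)\le\Delta_*-\Delta+C\kappa\ell .$$

*Proof.* (a) We may assume $\operatorname{rank}L'\le m^{0.41}$, since otherwise $\Psi(R)\gg\ell$. Lemma 3.1 gives $\|W-E\|_F^2+2s\tau^2=O(m^{1.41})$, so $\tau\le m^{0.21}$.

We may take $\lambda=\lambda_{\max}(W)$. This is automatic if $L'\ne0$, and otherwise lowering $\lambda$ to that value preserves (5). Hence $\lambda\le m^{0.71}$. Next, $W\preceq\lambda I$ implies $\|(T-\lambda I)_+\|_F^2=O(m^{1.41})$. If $t>m^{0.335}$, then (12) would make this at least $cm^{1.4225}$. So (14) holds.

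The solution minimizes the restricted problem, so Lemmas 5.2 and 5.3 apply, and $R\ge0$. By (12) and (17),
$$t\le Cm^{0.107}+b=O(m^{0.22}).$$
Thus (19) holds with left side $\Delta$, and $b=O(\tau+\log m)$.

All but $R$ eigenvalues of $M$ are $O(m^{-1/2})$, and $\|M\|=O(t_++b)$. So (19) gives
$$s\tau^2\le C\ell+Cm^{0.91}(m^{0.107}+\tau).$$
Therefore $\tau\le m^{0.02}$, and (20) applies.

Off $\Omega$ we have $X_{ij}=0$ and $|W_{ij}|\le\tau$. So (10) and (18) give $\tau^2\ge(4-O(\kappa))\log m$. The bound on $t$ gives $\lambda^2\ge(4-O(\kappa))m$. Substituting both bounds and (20) into (19) proves (a).

(b) Let $\lambda$ range over $[\lambda_0-m^{0.15},\sqrt m\log^3m]$, with $\tau=\gamma\lambda/2$. All parts of Lemma 5.3 apply. For large $C_0$, (10) and (18) give $|W_{ij}|<\tau$ off $\Omega$. By (5), the restricted minimizers are then exactly the minimizers of (4). They have graph $\mathcal G$ because they lie in the box.

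The matrix $K'$ is continuous in $\lambda$, by uniqueness and compactness. At the left end of the interval, (19) and (21) give $N(D(K')-D(K))\le-cm^{1.125}$. At the right end $M=0$, and this quantity is at least $cm\log^5m$. It therefore equals $\Delta$ for some $\lambda$, and the corresponding minimizers are the solutions of (1).

If $R>0$, then (17) gives $\lambda\le\lambda_0+b+1$. Hence $\lambda^2=(4+O(\kappa))m$ and $\tau^2=(4+O(\kappa))\log m$. Now (19) and (20) give the claim. ∎

**Corollary 5.1.** Let $\delta=\delta_\alpha$ with $\alpha$ fixed.

(i) Suppose the off-diagonal absolute row sums of $S$ tend to zero uniformly, and $4s\log m/m\to a\in[0,\infty]$. The probability that some $\gamma$ recovers both $\mathcal G$ and $r$ tends to
$$\Phi\Big(z_\alpha+r+1-2\sum_{k=1}^r(1-\theta_k)^2-a\Big),$$
where $\Phi$ is the standard normal distribution function.

(ii) Suppose $s\log m/m\to\infty$. W.h.p. the least number of spurious latent variables, over all $\gamma$ and all solutions with graph $\mathcal G$, is
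$$(1+O(\kappa))\;5^{3/5}\Big(\frac2{3\pi}\Big)^{2/5}\frac{(s\log m)^{3/5}}{m^{1/5}} .$$

*Proof.* By Theorem 5.1, recovery occurs if $\Delta>\Delta_*+C\kappa\ell$ and is impossible if $\Delta<\Delta_*-C\kappa\ell$. For (i), apply Proposition 3.1, then let $\kappa\downarrow0$, and finally let $b_0\to\infty$. For (ii), $\Delta_*-\Delta=(4+o(1))s\log m$ w.h.p., and it remains to invert $\Psi$. ∎

**Corollary 5.2.** Suppose $s\log m/m\to\infty$. With $\gamma$ as in Theorem 5.1(b) and
$$\delta=\delta_{1/2}+(4+C\kappa)\frac{s\log m}N,$$
every solution of (1) has graph $\mathcal G$ and rank $r$ w.h.p. On the class $\mathcal C$, no convex penalty achieves this with $4-C\kappa$ in place of $4+C\kappa$.

*Proof.* Combine Proposition 3.1, Theorem 5.1(b) and Theorem 4.1. ∎

*Remark 1.* In Corollary 5.1(i), a strong latent variable ($\theta_k$ near $1$) adds almost one standard deviation to the margin, while each edge removes $4\log m/m$. The calibrated program is thus reliable when the latent variables are strong and the edges are very few.

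*Remark 2.* These results concern the exact rank. In Theorem 5.1(b), (21) gives $t=O(m^{0.11})$ whenever $R>0$, so the spurious eigenvalues of $L'$ are $O(m^{0.11}/\sqrt N)$. A separate thresholding step would remove them.

## VI. Conclusion

A Kullback–Leibler ball of fixed confidence level is too small for convex recovery of a well-conditioned, bounded-degree model with few latent variables once $s\gg m/\log m$. For weakly coupled models the missing tolerance is asymptotically $4s\log m/N$. The trace plus $\ell_1$ penalty with $\gamma\approx2\sqrt{\log m/m}$ attains this value, and no convex penalty improves on it uniformly. Any shortfall is paid in spurious latent variables according to the law $\Psi$, unless the graph is wrong.

Theorem 3.1 needs only $N\ge m\log m$, and neither incoherence nor weak coupling. The sharp constants and the exponent $2/5$ are proved for small $\kappa$ and $N\ge m^5$. Extending them to strong coupling and to $N$ proportional to $m$ remains open.
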